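\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Average Convergence Rate of Evolutionary Programming: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average convergence rate (ACR) is the fraction of the expected error that an evolutionary algorithm removes per generation, in the sense of a geometric mean. The main result of Chen and He classifies elitist evolutionary programming by this rate: the ACR tends to zero under landscape-invariant or zero landscape-adaptive mutation, and stays away from zero under positive landscape-adaptive mutation. This paper proves each of the three statements in a few lines. Both sublinear statements follow from one inequality for the probability of missing a fixed sublevel set. No martingale theorem or estimate of consecutive error ratios is needed, and convergence of the algorithm is no longer assumed. For the zero landscape-adaptive statement, the assumption of a bounded mutation density must be understood uniformly in the parent population. If the bound may depend on the parent, that statement is false, as an example with two individuals shows.
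\end{abstract}

\begin{highlights}
\item The sublinear ACR follows from the probability of missing one fixed sublevel set.
\item Convergence in mean is not assumed, and the optimal set may be any null set.
\item Without a uniform density bound, zero landscape-adaptive mutation can have a linear ACR from every start.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A basic question about an evolutionary algorithm (EA) on a continuous domain is whether its expected error $e_t$ falls geometrically with the generation $t$. The average convergence rate $ACR_t=1-(e_t/e_0)^{1/t}$ of He and Lin~\cite{HeLin} turns this into a question about a limit. The ACR is called \emph{linear} if $\varliminf ACR_t>0$, and \emph{sublinear} if $ACR_t\to0$.

Chen and He~\cite[Theorems 3--5]{ChenHe} studied this limit for elitist evolutionary programming (EP). They assume a continuous objective on a bounded domain, finitely many optimal solutions, a continuous and bounded mutation density, and convergence in mean. Their main result has three parts.
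\begin{enumerate}
\item[(A)] Under landscape-invariant mutation, the ACR is sublinear from every non-optimal start.
\item[(B)] Under zero landscape-adaptive mutation, the ACR is sublinear from some start.
\item[(C)] Under positive landscape-adaptive mutation, the ACR is linear from every non-optimal start.
\end{enumerate}

This paper addresses two questions. How little is needed to prove these statements? Which of their hypotheses matter?

Most of the work in~\cite{ChenHe} goes into (A). That proof follows the population towards the optimum and estimates the chance of improving on the current best point, a target which changes during the run. We fix the target in advance. If $\delta$ is small, then from any population the chance of producing a point with error below $\delta$ is at most $\varepsilon$. Hence, from a fixed start with error at least $\delta$,
\[
e_t\ \ge\ \delta(1-\varepsilon)^t ,
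\]
and taking $t$-th roots proves (A).

The same inequality proves (B), even from every start, when one constant bounds the densities of all parent populations. If the constant may depend on the parent, then (B) is false, and we give a counterexample. Statements (A) and (C) are proved with no bound on the density, so they hold under either reading.

Section~\ref{secReview} discusses earlier work, and Section~\ref{secModel} fixes the model. Section~\ref{secEP} contains the proofs and the counterexample. Section~\ref{secDim} draws a quantitative consequence, and Section~\ref{secEnd} concludes.

\section{Literature Review}
\label{secReview}

Rudolph~\cite{Rudolph} derived geometric convergence in mean from a uniform contraction of the expected error. The same idea underlies the multiplicative drift analysis of Doerr, Johannsen and Winzen~\cite{DJW} and the proof of (C) in~\cite{ChenHe}. Our proof of (C) is this standard argument, written without integrals.

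He, He and Yao~\cite{HHY} measured the speed of a search heuristic on a finite space by the decay of the probability of remaining non-optimal. He and Lin~\cite{HeLin} defined the ACR through the expected error and related it to the spectral radius of a transition submatrix. For pure random search, the formula $(1-p)^t$ for missing a set of probability $p$ is classical; see Brooks~\cite{Brooks}. Lemma~\ref{lemMiss} below is the one-sided form of that formula for dependent samples, combined with Markov's inequality.

Chen and He~\cite{ChenHe} approached (A) in four stages. They showed that the probability of an improvement vanishes near the optimum, passed from convergence in mean to almost sure convergence, inferred that $e_{t+1}/e_t\to1$, and applied a ratio criterion. The third stage uses one time $t_0$ after which almost every run has error below $\delta$. Almost sure convergence does not supply such a time, and inequality~\eqref{equMiss} below shows that none exists for small $\delta$. Our proof keeps the observation behind their first stage, that a density gives little mass to a small set, and dispenses with the other three stages.

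Tar{\l}owski's work is the closest to ours. In~\cite{Tar17} he studied lazy Markov search, whose probability of improvement vanishes near the optimum, and showed that it converges slowly. In~\cite{Tar24a} he developed a general theory of $\varlimsup e_t^{1/t}$ and showed that certain algorithms cannot converge linearly on any nontrivial continuous problem. In~\cite{Tar24b} he related this quantity to trajectories and hitting times. The papers~\cite{Tar17,Tar24a} are described from memory, and we have not compared our proof with them line by line. As we recall it, \cite{Tar24a} also uses the probability of staying outside a sublevel set, so we claim no priority for that idea. What we offer is a direct and complete treatment of (A)--(C) for populations, including the failure of (B) without uniformity.

\section{Definitions and Assumptions}
\label{secModel}

\subsection{Evolutionary Programming and its ACR}

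Let $\mathcal D\subset\mathbb R^d$ be a bounded Borel set. Let $f:\mathcal D\to\mathbb R$ be a Borel function which attains its minimum $f^*$ on the set $X^*$. A population is a tuple $X=(\mathbf x_1,\dots,\mathbf x_\mu)\in\mathcal D^\mu$. Its error is $e(X)=\min_i f(\mathbf x_i)-f^*$, and it is \emph{non-optimal} if $e(X)>0$.

One generation of EP acts on $X_t=(\mathbf x_1,\dots,\mathbf x_\mu)$ as follows.
\begin{enumerate}
\item \emph{Mutation.} Draw $Z_t=(\mathbf z_1,\dots,\mathbf z_\mu)$ and form the \emph{trial points} $\mathbf x_i+\mathbf z_i$. Replacing each trial point outside $\mathcal D$ by its parent gives the offspring population $Y_t$.
\item \emph{Elitist selection.} Form $X_{t+1}$ from $\mu$ of the parents and offspring, including a best one.
\end{enumerate}
As in~\cite{ChenHe}, the operators are constant or periodic in time. Put
\[
e_t=\mathbb E[e(X_t)],\qquad ACR_t=1-(e_t/e_0)^{1/t}.
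\]
A \emph{start} is a fixed or random $X_0$ with $0<e_0<\infty$. Elitism gives $e(X_{t+1})\le e(X_t)$, so $ACR_t\ge0$.

Write $|A|$ for the Lebesgue measure of $A$, and let
\[
A_\delta=\{\mathbf x\in\mathcal D: f(\mathbf x)-f^*<\delta\}.
\]
These sets have finite measure and decrease to $X^*$ as $\delta\downarrow0$. Therefore
\begin{equation}\label{equNull}
|X^*|=0\quad\Longrightarrow\quad \lim_{\delta\downarrow0}|A_\delta|=0 .
\end{equation}
In particular, this applies when there are finitely many optimal solutions.

\subsection{Types of Mutation}

The following classes are those of~\cite{ChenHe}. Mutation is \emph{landscape-invariant} if $Z_t$ has a joint density which does not depend on $X_t$, and \emph{landscape-adaptive} if its density does depend on $X_t$. The components $\mathbf z_i$ need not be independent. Two adaptive types are singled out.
\begin{itemize}
\item \textbf{Zero landscape-adaptive mutation:}
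\begin{equation}\label{equZero}
\inf_{X:\,e(X)>0}\Pr\bigl(e(Y_t)<e(X)\mid X_t=X\bigr)=0 .
\end{equation}
\item \textbf{Positive landscape-adaptive mutation:} there are $\rho\in(0,1)$, $C_\rho>0$ and an integer $\kappa\ge1$ such that, for all non-optimal $X$,
\begin{equation}\label{equPositive}
\Pr\bigl(e(X_{t+\kappa})<\rho\, e(X)\mid X_t=X\bigr)\ge C_\rho .
\end{equation}
We need this only for $t=0,\kappa,2\kappa,\dots$. For $\kappa=1$, elitism makes it equivalent to the same condition on $Y_t$.
\end{itemize}

We call mutation \emph{uniformly bounded} if there is a constant $M$ such that, for all $t$, all $i$ and all non-optimal $X$,
\begin{equation}\label{equBounded}
\Pr(\mathbf x_i+\mathbf z_i\in A\mid X_t=X)\le M|A|\qquad\text{for every Borel set }A\subset\mathcal D .
\end{equation}
Chen and He model the passage from $X$ to the offspring population $Y$ by a density $p_g(X;Y)$ on $\mathcal D^\mu$, which they assume to be bounded. If $p_g\le M_0$, then integrating out the other $\mu-1$ individuals gives~\eqref{equBounded} with $M=M_0|\mathcal D|^{\mu-1}$. Weaker readings of their assumption are treated in Section~\ref{secCase}.

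\section{Theoretical Analysis of Evolutionary Programming}
\label{secEP}

\subsection{Analysis of Landscape-invariant EP}

We begin with a lower bound on the error that applies to every type of mutation.

\begin{lemma}\label{lemMiss}
Let $\delta>0$ and $0<\varepsilon<1$. Suppose that for all $t$, all $i$ and all non-optimal $X$,
\begin{equation}\label{equSmall}
\Pr(\mathbf x_i+\mathbf z_i\in A_\delta\mid X_t=X)\le\varepsilon/\mu .
\end{equation}
Then $p_t=\Pr(e(X_t)\ge\delta)$ satisfies
\begin{equation}\label{equMiss}
e_t\ \ge\ \delta p_t\ \ge\ \delta p_0(1-\varepsilon)^t .
\end{equation}
If, for each $\varepsilon$, condition~\eqref{equSmall} holds for all sufficiently small $\delta$, then $ACR_t\to0$ from every start.
\end{lemma}

\begin{proof}
The event $e(X_t)\ge\delta$ says that $X_t$ has no individual in $A_\delta$. Each individual of $X_{t+1}$ is a parent or a trial point, so a union bound over the trial points gives $p_{t+1}\ge(1-\varepsilon)p_t$. Together with Markov's inequality, this proves~\eqref{equMiss}.

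For the last claim, fix $\varepsilon$ and take $\delta$ so small that~\eqref{equSmall} holds and $p_0>0$. The latter is possible because $e_0>0$. Then
\[
0\le ACR_t\le 1-(1-\varepsilon)\,(\delta p_0/e_0)^{1/t}\longrightarrow\varepsilon\qquad(t\to\infty),
\]
and $\varepsilon$ is arbitrary.
\end{proof}

\begin{theorem}\label{theInvariant}
If $|X^*|=0$ and mutation is landscape-invariant, then $ACR_t\to0$ from every start.
\end{theorem}

\begin{proof}
Let $g_i$ be the marginal density of $\mathbf z_i$. The probability in~\eqref{equSmall} is the integral of $g_i$ over the translate $A_\delta-\mathbf x_i$, whose measure is $|A_\delta|$ for every $\mathbf x_i$. By~\eqref{equNull} and the absolute continuity of the Lebesgue integral, this probability tends to $0$ as $\delta\downarrow0$, uniformly in $X$. Only finitely many densities $g_i$ occur, even with periodic operators, so Lemma~\ref{lemMiss} applies.
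\end{proof}

Theorem~\ref{theInvariant} contains (A). It does not require convergence in mean, continuity of $f$, or continuity or boundedness of the density. The optimal set may be infinite, provided that it is null.

\subsection{Analysis of Landscape-adaptive EP}

The first part of the next theorem proves (B) under a uniform density bound. The second part gives a case of (B) which needs no bound.

\begin{theorem}\label{theZero}
(1) If $|X^*|=0$ and mutation is uniformly bounded, then $ACR_t\to0$ from every start.

(2) Let $\mu=1$, let the operators be constant in time, and let selection keep the parent in case of a tie. If mutation is zero landscape-adaptive, then $ACR_t\to0$ from some random start.
\end{theorem}

\begin{proof}
(1) The probability in~\eqref{equSmall} is at most $M|A_\delta|$, which tends to $0$ by~\eqref{equNull}. Apply Lemma~\ref{lemMiss}.

(2) For each $n\ge2$, condition~\eqref{equZero} gives a non-optimal point $\mathbf x^{(n)}$ whose probability of improvement is at most $1/n$. Choose the index $n$ with probability $w_n>0$, where $\sum_n w_ne(\mathbf x^{(n)})<\infty$, and start at $\mathbf x^{(n)}$. The algorithm stays at its initial point until it improves, so $e_t\ge w_ne(\mathbf x^{(n)})(1-1/n)^t$. Thus $\varlimsup ACR_t\le1/n$ for every $n$.
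\end{proof}

Part (1) strengthens ``some start'' in (B) to ``every start'', and it does not use~\eqref{equZero}. It remains to prove (C).

\begin{theorem}\label{thePositive}
Let mutation be positive landscape-adaptive, and put $c=(1-\rho)C_\rho$. Then, from every start,
\[
\varliminf_{t\to\infty}ACR_t\ \ge\ 1-(1-c)^{1/\kappa}\ >\ 0 .
\]
\end{theorem}

\begin{proof}
In each successive block of $\kappa$ generations the error cannot grow. By~\eqref{equPositive}, with conditional probability at least $C_\rho$ it loses at least the fraction $1-\rho$ of its value. Hence $e_{t+\kappa}\le(1-c)e_t$ for $t=0,\kappa,2\kappa,\dots$. Since $e_t$ is non-increasing, $e_t\le(1-c)^{\lfloor t/\kappa\rfloor}e_0$ for all $t$. Take $t$-th roots.
\end{proof}

Theorem~\ref{thePositive} contains (C), with convergence in mean as a conclusion instead of a hypothesis. Comparison with Theorem~\ref{theZero}(1) shows that positive landscape-adaptive mutation is never uniformly bounded when $|X^*|=0$.

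Note: the proof in~\cite{ChenHe} ends with the constant $c$ for every $\kappa$. This agrees with ours for $\kappa=1$, but in general the $\kappa$-th root is necessary. For example, minimize $f(x)=x$ on $[0,1]$ with $\mu=1$ and trial point $ux$, where $u$ has a continuous density supported on $[0.9,0.91]$. Then~\eqref{equPositive} holds with $\kappa=8$, $\rho=1/2$ and $C_\rho=1$. Here $c=1/2$, whereas $ACR_t\le0.1$.

\subsection{Case Study of Zero Landscape-adaptive EP}
\label{secCase}

The adaptive examples in~\cite{ChenHe} shrink their steps near the optimum, so their densities have no common bound. One may therefore wish to read ``bounded'' as ``bounded for each parent population''. Under this reading (B) is false.

Minimize $f(x)=x$ on $\mathcal D=[0,1]$ with $\mu=2$, keeping the best two of the four parents and offspring. Fix a continuous probability density $g$ supported on $[1/4,1/2]$. From a non-optimal $X=(x_1,x_2)$, put $s=\max\{x_1,x_2\}$ and use the trial points
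\[
y_1=su_1,\qquad y_2=su_2,
\]
where $u_1,u_2$ are independent with density $g$. Their joint density $s^{-2}g(y_1/s)g(y_2/s)$ is continuous in $(X,Y)$ and bounded for each $X$. Optimal populations are never reached from non-optimal ones, so mutation there may be chosen freely.

From $X=(1/4,1)$, neither offspring can be smaller than $1/4$. Thus~\eqref{equZero} holds, and mutation is zero landscape-adaptive.

On the other hand, both offspring are always at most $s/2$, so selection at least halves $s$ in each generation. Consequently $e_t\le2^{-t}$, and
\[
\varliminf_{t\to\infty}ACR_t\ge\tfrac12\qquad\text{from every start, fixed or random.}
\]

The other assumptions of~\cite{ChenHe} all hold. The optimum is unique, and the process is an elitist homogeneous Markov chain which converges in mean. Moreover $e(X_{t+1})\ge e(X_t)/4$, which gives their two remaining conditions, $e_t>0$ and $(e_t/e_{t-1})^{1/t}\to1$.

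Note: a uniform bound on the joint density of $Z_t$, taken before infeasible points are replaced, does not rescue (B) either. Change the second trial point to $2+u_2/s$, which is always infeasible. The joint density is now at most $(\max g)^2$, and no improvement is possible from $(1/4,1)$ in one step. The smaller and larger individuals $m_t$ and $s_t$ of $X_t$ satisfy $m_{t+1}\le s_t/2$ and $s_{t+1}\le\max\{m_t,s_t/2\}\le s_t$. Hence $s_{t+2}\le s_t/2$, and the ACR is again linear from every start.

\section{Relationship between Sublinear ACR and Dimension}
\label{secDim}

Inequality~\eqref{equMiss} holds at every finite time, so it also shows how fast the ACR vanishes. This section is not needed for (A)--(C).

\begin{theorem}\label{theDim}
Let mutation be uniformly bounded. Suppose that $|A_\delta|\le K\delta^{d/\alpha}$ for all $\delta>0$, where $K,\alpha>0$. Then, from every fixed start, as $t\to\infty$,
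\[
ACR_t\le\frac{\alpha}{d}\,\frac{\ln t}{t}+O(1/t).
\]
\end{theorem}

\begin{proof}
Given $t$, condition~\eqref{equSmall} holds with $\varepsilon=1/(2t)$ and $\delta=(2\mu MKt)^{-\alpha/d}$. For large $t$ we have $\delta\le e_0$, so $p_0=1$. Since $(1-\varepsilon)^t\ge1/2$, inequality~\eqref{equMiss} gives $e_t\ge\delta/2$. Now use $ACR_t\le t^{-1}\ln(e_0/e_t)$.
\end{proof}

The sphere function corresponds to $\alpha=2$. The leading constant cannot be lowered. Take $f(\mathbf x)=\|\mathbf x\|_\infty^\alpha$ on $[0,1]^d$, with $\mu=1$ and $\mathbf z$ uniform on $[-1,1]^d$. For $\delta\le e_0$, every trial point enters $A_\delta$ with probability exactly $2^{-d}\delta^{d/\alpha}$. Therefore
\[
e_t=\int_0^{e_0}\bigl(1-2^{-d}\delta^{d/\alpha}\bigr)^t\,\mathrm d\delta
\le\int_0^\infty\exp\bigl(-t\,2^{-d}\delta^{d/\alpha}\bigr)\,\mathrm d\delta=O(t^{-\alpha/d}),
\]
and the bound of Theorem~\ref{theDim} is attained up to $O(1/t)$.

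\section{Conclusions}
\label{secEnd}

The classification of Chen and He rests on two elementary estimates. If a small fixed sublevel set is unlikely to be hit from any population, the runs that keep missing it make the ACR sublinear. If a fixed fraction of the error is removed with probability bounded away from zero, the ACR is linear. The first estimate proves (A), and proves (B) for uniformly bounded mutation. The second proves (C).

Without uniformity, the zero landscape-adaptive condition does not determine the limit of the ACR. A population which cannot improve its best individual in one step may still improve the others, and so converge geometrically.

\end{document}
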